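# Parallel Streaming Frequency Estimation in Linear Work, with Tight Depth Bounds for Large Minibatches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tangwongsan, Tirthapura, and Wu (SPAA 2014) maintain all frequencies in a sliding window of $n$ items to within $\varepsilon n$, using $O(1/\varepsilon)$ words. A minibatch of $\mu$ items costs them $O(\mu+1/\varepsilon)$ work and $O(1/\varepsilon+\operatorname{polylog}\mu)$ depth on a CRCW machine. We keep the space bound and the guarantee that the estimates are always correct, and reduce the expected work to $O(\mu)$ for every $\mu$. The expected depth becomes
$$O\!\left(\log^*\mu+\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right),$$
provided that $\min\{\mu,1/\varepsilon\}\le n^{1-\delta}$ for a fixed $\delta>0$. Otherwise it is $O(\varepsilon^{-\delta})$. For the infinite window, the displayed bound needs no proviso. We also prove a matching lower bound: if $\varepsilon\le1/20$ and $\varepsilon^{-1-\delta}\le\mu\le n$, then every always-correct algorithm with $O(1/\varepsilon)$ space and $O(\mu)$ expected work needs both terms of the depth.

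## Keywords

parallel streaming; sliding window; heavy hitters; CRCW PRAM; lower bounds

## 1. INTRODUCTION

A stream that is too fast for one processor can be cut into minibatches, each of which is folded into a small summary by many processors at once. The work of this update limits the throughput of the system. Its depth limits how soon the new data can be queried, however many processors are available.

One way to perform the update is to give each processor its own summary and merge the results. Tangwongsan, Tirthapura, and Wu [TTW14] showed that a single shared summary does better. Their main result for sliding windows [TTW14, Theorem 5.4] estimates every frequency to within $\varepsilon n$ in the space of the best sequential algorithms. It leaves two gaps. The depth is linear in the size $1/\varepsilon$ of the summary, and their low-depth alternative costs $O(\mu\log\mu+1/\varepsilon)$ work. Also, the work is linear only for minibatches of length $\Omega(1/\varepsilon)$.

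In this paper we improve both the depth and the work, and we determine the depth that the problem requires for large minibatches.

### 1.1 Our Contributions

We use the model of [TTW14]. Work and depth are measured on a CRCW machine, in expectation, while accuracy must hold for every outcome of the random choices. Write $D(x)=\log x/\log\log x$ for $x\ge16$, and $D(x)=2$ for smaller $x$. Fix any $\delta\in(0,1)$. All algorithms in the following table use $O(1/\varepsilon)$ words.

| Setting | Source | Work | Depth |
|---|---|---|---|
| Sliding | [TTW14, Thm. 5.4] | $O(\mu+1/\varepsilon)$ | $O(1/\varepsilon+\operatorname{polylog}\mu)$ |
| Sliding | [TTW14, Thm. 5.8] | $O(\mu\log\mu+1/\varepsilon)$ | $\operatorname{polylog}(\mu,1/\varepsilon)$ |
| Sliding, $\min\{\mu,1/\varepsilon\}\le n^{1-\delta}$ | Theorem 4.1 | $O(\mu)$ | $O(\log^*\mu+D(1/\varepsilon))$ |
| Sliding, otherwise | Theorem 4.1 | $O(\mu)$ | $O(\varepsilon^{-\delta})$ |
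| Infinite | [TTW14, Thm. 5.2] | $O(\mu+1/\varepsilon)$ | $\operatorname{polylog}(\mu,1/\varepsilon)$ |
| Infinite | Theorem 4.4 | $O(\mu)$ | $O(\log^*\mu+D(1/\varepsilon))$ |

The condition in the third row says that the window is polynomially larger than either the minibatch or the summary. When it fails, we still improve on [TTW14, Theorem 5.4], but we do not reach polylogarithmic depth.

For $\varepsilon\le1/20$ and $\varepsilon^{-1-\delta}\le\mu\le n$, we show that depth $\Theta(\log^*\mu+D(1/\varepsilon))$ is optimal given the work and space bounds (Corollary 5.2). The lower bound holds on binary streams, no matter how much larger the window is than the minibatch.

The results rest on three ideas.

—*Rough ranks.* The depth bottleneck in [TTW14] is listing the occurrences of each item in order of arrival. An approximate order suffices, and under the condition above a constant number of unstable sorts or a background computation provides it.

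—*Certified samples.* A very long minibatch is replaced by a sample of $\operatorname{poly}(1/\varepsilon)$ items. We verify the sample against the whole minibatch in linear work, so sampling never causes a wrong answer.

—*Unread bits.* For the lower bound, we show that a shallow linear-work update can be simulated without reading many of the arriving bits. These bits accumulate over the window until they exceed the permitted error.

### 1.2 Related Work

Sequential frequency estimation goes back to Misra and Gries [MG82]. For sliding windows, Lee and Ting [LT06] obtained $O(1/\varepsilon)$ space, and later work obtained constant time per update and query [HLT10, BEFK16]. Recording an event whenever a counter passes a multiple of $\Theta(\varepsilon n)$ is an idea from [LT06, BEFK16]. We prune counters by an order statistic, as in [ACH+13, TTW14]. Spreading a reconstruction over later updates is the global rebuilding technique [Ove83].

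Parallel algorithms for frequent items after [TTW14] include merged Space-Saving summaries [CPT16] and mergeable sketches [MJSS18]. These are aimed at practical throughput on whole streams. We know of no earlier improvement to the work-depth bounds in the table.

Our algorithms use the nearly constant-time primitives of Bast and Hagerup [BH91, BH95]. Beame and Håstad [BHå89] used random restrictions to prove that parity, and hence exact counting, needs depth $\Omega(D(\mu))$ with polynomially many processors. MacKenzie [Mac92] proved an $\Omega(\log^*\mu)$ bound for load balancing by revealing a random input gradually. Dubrov and Ishai [DI06] applied restrictions to shallow circuits that compress their input. Our lower bound draws on all three techniques. It must additionally handle approximate answers and a state carried through many updates, and its term $D(1/\varepsilon)$ must not decay as $\mu$ grows.

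## 2. PRELIMINARIES AND NOTATION

Let $[m]=\{1,\dots,m\}$. Logarithms are to base 2. After $t$ arrivals, the window consists of the last $\min\{t,n\}$ items, and $f_e$ is the number of occurrences of $e$ in it. A query for $e$ must return $\hat f_e\in[f_e-\varepsilon n,f_e]$. For the infinite window, $f_e$ counts the whole stream and $n$ is replaced by $t$. An algorithm is *always correct* if this holds for every outcome of its random choices.

Our algorithms run on a CRCW PRAM in which an arbitrary concurrent write succeeds. A word holds an item or a stream position. Word arithmetic and drawing a uniform integer from a given range take unit time. *Space* is the number of words kept between minibatches. An update also uses $O(\mu+1/\varepsilon)$ temporary words, and there is a one-time initialization of $O(1/\varepsilon)$ work. Expected costs refer to a stream fixed in advance. Hidden constants may depend on $\delta$.

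We rely on the following known results.

**Theorem 2.1** *There are constants $c\in(0,1]$ and $c'\ge1$ such that the following tasks, on inputs of length $m$, can be done in $O(m)$ space with processor-time product $O(m)$.*

*(a) Prefix sums of $O(\log m)$-bit integers, in time $O(D(m))$ [CV89].*

*(b) Selection of the element of a given rank, in time $O(D(m))$ [CHR93].*

*(c) Perfect hashing of a multiset, in time $O(\log^*m)$ [BH91]. The function maps the distinct keys injectively to $[O(m)]$ and is evaluated in constant time.*

*(d) Semisorting of keys from $[m]$, in time $O(\log^*m)$ [BH95]. The records are placed in an array of size $O(m)$, with equal keys separated only by empty cells.*

*(e) Allocation, in time $O(\log^*m)$ [BH95]. Given $m$ bits of which $z$ are 1, the 1s receive distinct positive addresses that are at most $c'z$.*

*The algorithms for (c)–(e) are randomized and fail with probability $O(m^{-c})$.*

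We stop the randomized algorithms at their time bounds and check their outputs. For (c) and (e), each record is written to its address and read back. For (d), we remove the gaps and check that every record appears once and every key begins only one run. Thus failures are always detected.

A *$\Delta$-routine of size $m$* is a computation with $\lceil m/\Delta\rceil$ processors, $O(\Delta)$ steps, and $O(m)$ space. It either gives a correct result or reports failure, the latter with probability $O(m^{-c})$. A constant number of routines can be composed. We can increase $m$ by padding, and increase $\Delta$ up to $m$ by letting each processor simulate several. Repeating a routine until it succeeds takes $O(m)$ expected work and $O(\Delta)$ expected depth. Inputs of constant size are handled directly.

**Lemma 2.2** *There are $D(m)$-routines of size $m$ for grouping $m$ records by key, for building their histogram with constant-time lookup, and for sorting them, not necessarily stably, when the keys lie in $[O(m)]$.*

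Proof. To group, hash the keys perfectly, semisort, and remove the gaps by prefix sums. The group boundaries give the counts, which we store with their keys in the hash table. For keys in $[O(m)]$, prefix sums of the counts in key order give the final offset of each group. □

**Parameters.** We may assume that $n$ and $1/\varepsilon$ exceed suitable constants. We may also assume $\varepsilon\ge1/(2n)$, since at that accuracy rounding up gives exact frequencies. Let $k$ be the least power of two with $k\ge16/\varepsilon$, so that $k\le64n$. Put
$$\lambda=\lceil n/k\rceil,\qquad g=k^{\lceil 6/c\rceil}.$$
Note that $\lambda-1<n/k\le\lambda$. We call the parameters *sparse* if $k\le n^{1-\delta/2}$ and *dense* otherwise. From now on,
$$\Delta=\begin{cases}D(k)&\text{in the sparse case,}\\ \lceil k^{\delta/2}\rceil&\text{in the dense case.}\end{cases}$$

## 3. TOKEN SUMMARY

This section describes the building block of our algorithms. A *token summary* holds a *residual* $r_e\in\{0,\dots,\lambda-1\}$ for each item $e$, of which only the positive ones are stored. It also holds a list of *tokens*. A token consists of an item and a stream position, called its *stamp*, and it stands for $\lambda$ occurrences of the item.

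The operation `absorb`$(a_1,\dots,a_m;L)$ appends to the summarized stream $L$ copies of $a_1$, then $L$ copies of $a_2$, and so on. We require $mL\le n$ and allow two kinds of calls:

- *plain* calls, with $L=1$ and $m\le g^2$;
- *weighted* calls, with $m=g$.

**Theorem 3.1** *The token summary has at most $k$ positive residuals and at most $3k$ tokens, and* `absorb` *is a $\Delta$-routine of size $m+k$. Suppose the summarized stream has length $t$, and let $\max\{0,t-n\}\le\sigma\le t$. For every item $e$, the number of its occurrences after position $\sigma$ differs by at most $6n/k$ from $\lambda$ times the number of its tokens stamped after $\sigma$.*

### 3.1 Rough Ranks

For a given call, let $b=\lfloor\lambda/L\rfloor$. A plain call has $b=\lambda\ge1$. A weighted call has $L\le n/g\le\lambda k/g$, and hence $b\ge g/k\ge\sqrt g$.

The *rank* of index $i$ is the number of $j\le i$ with $a_j=a_i$. Numbers $\rho_1,\dots,\rho_m$ are *rough ranks* if two conditions hold:

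1. The $m_e$ occurrences of each item $e$ receive the numbers $1,\dots,m_e$ in some order.
2. Each $\rho_i$ differs from the rank of $i$ by at most $b-1$.

**Lemma 3.2** *Rough ranks can be computed by a $\Delta$-routine of size $m+k$.*

Proof. Since $m\le g^2$, we have $D(m+k)=O(D(k))=O(\Delta)$. All primitives are padded to size $m+k$.

First suppose that the call is weighted or the parameters are sparse. Then $m\le b^J$ for $J=\lceil2/\delta\rceil$. Indeed, a weighted call has $m\le b^2$, and a sparse plain call has $b\ge n^{\delta/2}$ and $m\le n$. Give index $i$ the $J$ digits of $i-1$ in base $b$, most significant first.

Group the indices by item, and call each group a *block*. For $j=1,\dots,J$, refine the blocks as follows. Using prefix sums, assign consecutive keys to the blocks from left to right. A block with at most $b$ indices gets one key, which all its indices take. A larger block gets $b$ keys, and each of its indices chooses among them by its $j$-th digit. Sort by these keys, and let the runs of equal keys be the new blocks. No block gets more keys than it has indices, so the keys lie in $[m]$ and Lemma 2.2 applies.

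By induction, the following hold after round $j$:

- Each block is a set of consecutive occurrences of one item.
- The blocks of an item are adjacent and in order of arrival.
- The indices in any block larger than $b$ agree in their first $j$ digits.

Hence all blocks have size at most $b$ after round $J$. Let $\rho_i$ be the position of $i$ in its item's part of the array. Both $\rho_i$ and the rank of $i$ lie in the range of at most $b$ positions occupied by the block of $i$, as required.

For a plain call with dense parameters, we compute exact ranks. Hash the items perfectly to $[O(m+k)]$ and sort the hash values stably by radix sort in base $\Delta$. This takes a constant number of passes. In a pass, each processor takes $\Delta$ consecutive records and counts their digits sequentially. Prefix sums over the $O(m+k)$ counts, ordered by digit and then by processor, give the output offsets. Each processor then writes out its records in order. A pass takes $O(\Delta)$ steps. □

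The last paragraph is the `sift` method of [TTW14], applied with a smaller radix.

### 3.2 Maintaining the Summary

Let $t_0$ be the length of the summarized stream before the call.

**Algorithm 1:** `absorb`$(a_1,\dots,a_m;L)$

1. Compute the counts $m_e$ and rough ranks $\rho_i$.
2. For each $i$, with $e=a_i$, create a token of $e$ stamped $t_0+iL$ if
$$\left\lfloor\frac{r_e+L\rho_i}{\lambda}\right\rfloor>\left\lfloor\frac{r_e+L(\rho_i-1)}{\lambda}\right\rfloor.$$
3. For each item $e$ in the call, set $r_e\leftarrow(r_e+Lm_e)\bmod\lambda$.
4. If more than $k$ residuals are positive, let $\theta$ be the $(k+1)$-st largest. Otherwise let $\theta=0$. Set $r_e\leftarrow\max\{0,r_e-\theta\}$ for all $e$.
5. Delete the tokens stamped at or before $t_0+mL-n$.

Since $L\le\lambda$ and $r_e<\lambda$, the occurrences of $e$ with rough ranks $1,\dots,y$ create exactly $\lfloor(r_e+Ly)/\lambda\rfloor$ tokens. In particular, Steps 2 and 3 account for every new occurrence, either in a token or in a residual. All stamps are distinct.

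Proof of Theorem 3.1. *Size.* Step 4 leaves at most $k$ positive residuals. Say that a call is *recent* if it contains one of the last $n$ positions. The recent calls have total length at most $2n$. Before the first of them, the residuals sum to at most $k(\lambda-1)<n$. Each token uses up $\lambda$ of this supply, and each execution of Step 4 uses up at least $k\theta$. Therefore
$$\lambda\cdot\#\{\text{tokens created by recent calls}\}+k\sum_{\text{recent calls}}\theta\;\le\;3n.\tag{1}$$
Every stored token comes from a recent call, so there are at most $3k$ of them.

*Accuracy.* Fix $e$. Let $F(\tau)$ be its number of occurrences up to position $\tau$. Let $N(\tau)$ be the number of its tokens ever created with stamp at most $\tau$. Consider a call that starts at $t_0$ with residual $r_e$, and let $X$ be the total removed from $e$ by Step 4 in earlier calls. Then
$$F(t_0)=\lambda N(t_0)+r_e+X.$$

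Take $\tau\in[t_0,t_0+mL]$, and let $y$ count the indices $i$ with $a_i=e$ and $t_0+iL\le\tau$. Then
$$Ly\le F(\tau)-F(t_0)\le Ly+L-1.$$
The rough ranks of these $y$ indices are at most $y+b-1$, and they include every positive integer up to $y-b+1$. Hence
$$r_e+L(y-b+1)-(\lambda-1)\le\lambda\bigl(N(\tau)-N(t_0)\bigr)\le r_e+L(y+b-1).$$
Combining the last three displays with $Lb\le\lambda$ gives
$$-(\lambda-1)\le F(\tau)-\lambda N(\tau)-X\le2(\lambda-1).\tag{2}$$

Each of $\sigma$ and $t$ lies in the closed interval $[t_0,t_0+mL]$ of some recent call. By (1), the two corresponding values of $X$ differ by at most $3n/k$. Subtracting the two instances of (2) yields
$$\bigl|F(t)-F(\sigma)-\lambda(N(t)-N(\sigma))\bigr|\le3(\lambda-1)+3n/k\le6n/k.$$
No token stamped after $\sigma$ has been deleted, so this is the claimed bound.

*Cost.* Besides Lemma 3.2, the algorithm uses a constant number of groupings, histograms, and compactions by prefix sums, and one selection, each on $O(m+k)$ records. Prefix sums are applied only to numbers of size $O(m+k)$. The possibly larger numbers $L$ and $r_e$ occur only in comparisons and in $O(1)$ word operations per record. □

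## 4. FREQUENCY ESTIMATION AND HEAVY HITTERS

We now state the main result. We then give a basic algorithm and improve first its depth and then its work.

**Theorem 4.1** *Fix $\delta\in(0,1)$. For all $\varepsilon\in(0,1)$ and $n\ge1$, there is an always-correct algorithm for sliding-window frequency estimation with $O(1/\varepsilon)$ space and $O(1)$ expected query time. A minibatch of any length $\mu\ge1$ takes $O(\mu)$ expected work. Its expected depth is*
$$O\bigl(\log^*\mu+D(1/\varepsilon)\bigr)\quad\text{if }\min\{\mu,1/\varepsilon\}\le n^{1-\delta},$$
*and $O(\varepsilon^{-\delta})$ otherwise. Minibatch lengths may vary, and the bounds are not amortized.*

If $\mu>n$, we empty the data structure and treat the last $n$ items as a new stream. So we assume $\mu\le n$. It suffices to compute a *raw estimate* $\tilde f_e$ with
$$|\tilde f_e-f_e|\le8n/k\le\varepsilon n/2,\tag{3}$$
since we can then answer $\hat f_e=\max\{0,\tilde f_e-\varepsilon n/2\}$.

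### 4.1 The Basic Algorithm

Suppose $\mu\le g^2$. We absorb the minibatch by a plain call, build the histogram $H$ of the items of the tokens, and use $\tilde f_e=\lambda H[e]$. By Theorem 3.1, this satisfies (3) and takes $O(\mu+k)$ expected work and $O(\Delta)$ expected depth.

Two problems remain. On much longer minibatches, exact counting would take depth $\Omega(D(\mu))$. On short minibatches, the additive $k$ dominates the work.

### 4.2 First Improvement: Depth

We replace a long segment by one that a single weighted call can absorb.

**Lemma 4.2** *Let $T$ be a segment of length $gL$, where $L\ge g$. In $O(|T|)$ expected work and $O(D(k)+\log^*|T|)$ expected depth, we can find items $a_1,\dots,a_g$ for which the following always holds. Let $T'$ be obtained by repeating each $a_i$ exactly $L$ times. Then the counts of any item in suffixes of $T$ and $T'$ of equal length differ by at most $|T|/k$.*

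Proof. Cut $T$ into $g$ consecutive *rows* of length $L$. Divide the rows into $B=4k$ consecutive *bands* of $g/B$ rows each. Rotate each row cyclically by an independent uniform offset. The resulting *columns* $0,\dots,L-1$ partition $T$, and each column contains one uniform, independently chosen position from each row. Let $h_j(e,\beta)$ be the number of occurrences of item $e$ in column $j$ and band $\beta$.

We propose column 0 as $a_1,\dots,a_g$ and test it in two steps.

1. For every $j$ in parallel, compute and compare $h_j$ and $h_0$ by Lemma 2.2, without repetition. *Flag* column $j$ if the routine fails or if $\|h_j-h_0\|_\infty>g/B^2$.
2. Apply Theorem 2.1(e) to the $L$ flags. Accept if the flagged columns have received distinct addresses that are all at most $L/B$.

If the test does not accept, we start again with new offsets. One trial takes $O(gL)$ work and $O(D(g)+\log^*L)$ depth, and $D(g)=O(D(k))$.

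*Every accepted proposal is correct.* Acceptance implies that at most $L/B$ columns are flagged. Fix an item and a suffix made of whole bands. Let $y_j$ be the item's count in column $j$ within that suffix. Its count in the suffix of $T$ is $\sum_jy_j$, and its count in the suffix of $T'$ is $Ly_0$. An unflagged column has $|y_j-y_0|\le B\cdot g/B^2=g/B$, and every column has $|y_j-y_0|\le g$. Thus
$$\Bigl|\sum_jy_j-Ly_0\Bigr|\le L\cdot\frac gB+\frac LB\cdot g=\frac{2|T|}{B}.$$
A general suffix also contains part of one band, which adds at most $|T|/B$ to the difference. The total is at most $3|T|/B\le|T|/k$.

*A trial accepts with probability at least $1/2$.* All the vectors $h_j$ have the same mean $\bar h$. Each is a sum of $g$ independent random unit vectors, so $\mathbf E\|h_j-\bar h\|_2^2\le g$. It follows that $\mathbf E\|h_j-h_0\|_2^2\le4g$. By Markov's inequality and the choice of $g$, a column is flagged with probability at most
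$$4B^4/g+O(g^{-c})=O(k^{-2}).$$
For large $k$ this is at most $1/(4c'B)$. Hence, with probability at least $3/4$, at most $L/(c'B)$ columns are flagged. In that event the test accepts unless the allocation fails, which has probability $O(L^{-c})\le1/4$. □

For a minibatch with $\mu>g^2$, let $L=\lfloor\mu/g\rfloor$. We apply Lemma 4.2 to its first $gL$ items and absorb the result by a weighted call. The remaining items, fewer than $g$, are absorbed by a plain call. Call the stream obtained by making these replacements the *surrogate stream*.

**Claim 4.3** *After each minibatch, the window counts of any item in the true and surrogate streams differ by at most $2n/k$.*

Proof. The window meets each replaced segment in a suffix. The segments that it meets have total length at most $2n$. Sum the bounds of Lemma 4.2. □

### 4.3 Second Improvement: Work

Let $\ell=k/128$, so that $2\ell\le n$. A minibatch is *long* if $\mu\ge\ell$ and *short* otherwise. We count the items of short minibatches exactly and absorb them in the background.

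**State.** Divide the positions after the last long minibatch, or after the start of the stream, into *epochs* of length $\ell$. The first epoch is preceded by an empty one. At time $t$ we keep four things.

1. A token summary of the surrogate stream up to the start of the previous epoch.
2. A *view* of this summary. It consists of a histogram $H$ of the tokens stamped after $t-n$, and an array $Y[1..\ell]$. Entry $Y[i]$ holds the item of the token, if any, that leaves the window on the $i$-th arrival of the current epoch. There is at most one such token because stamps are distinct.
3. The items of the previous and current epochs. For each of the two epochs, their exact counts are kept in a hash table with $k$ chains.
4. A *background job*. It copies the summary, absorbs the previous epoch into the copy, and builds the view for the start of the next epoch. It also prepares an empty hash table with a fresh hash function.

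The job is a $\Delta$-routine of size $k$, and the whole state takes $O(k)$ words. The raw estimate $\tilde f_e$ is $\lambda H[e]$ plus the counts of $e$ in the two hash tables.

**Hash tables.** We map items to $[k^4]$ by universal hashing, and then to $[k]$ by simple tabulation on four characters. This function takes $O(k)$ words, is evaluated in constant time, and makes two given items collide with probability $O(1/k)$. A search therefore takes $O(1)$ expected time.

The first map is injective on the items of an epoch except with probability $O(k^{-2})$. When simple tabulation hashes $k$ keys to $k$ chains, a given chain receives more than $y\ge2$ keys with probability at most $y^{-\Omega(y)}+k^{-3}$ [PT12, Theorem 1]. Taking $y=\Theta(D(k))$ and a union bound, the longest chain has expected length $O(D(k))$.

**Short minibatches.** We split the minibatch at the epoch boundary, if it crosses one. A piece of length $z$ is processed as follows.

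1. Append it to the current epoch. Build the histogram of the corresponding $z$ entries of $Y$ and subtract it from $H$.
2. Build the histogram of the piece. Each distinct item searches its chain and, if present, adds its count. Each absent item takes a new node, indexed by the position of one of its occurrences in the epoch. Group the new nodes by chain, link each group, and attach it to the front of its chain.
3. Advance the background job by $Cz$ operations, for a constant $C$ chosen below.
4. If the epoch is now complete, finish the job if necessary. Install its results, discard the previous epoch, and begin the next epoch and its job.

Steps 1 and 2 take $O(z)$ expected work and $O(D(k))$ expected depth.

For Step 3, regard every step of the job as a read phase, a compute phase, and a write phase, each consisting of $\lceil k/\Delta\rceil$ operations. A phase may be executed in several portions. This preserves the semantics of the machine, because any one of the concurrent writes is allowed to succeed. A portion of $Cz$ consecutive operations meets $O(1+z\Delta/k)$ phases. It therefore takes $O(z)$ work and $O(1+z\Delta/k)$ depth.

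The job restarts whenever it reports failure. Choose $C$ so that $C\ell$ operations suffice for $\lceil2/c\rceil$ attempts. Then the job is unfinished in Step 4 with probability $O(k^{-2})$. Finishing it takes $O(k)$ expected work, so this event adds only $O(1)$ to the expected work and depth. Installing the results changes a constant number of pointers. In total, a short minibatch takes
$$O(\mu)\text{ expected work and }O\bigl(D(k)+\mu\Delta/k\bigr)\text{ expected depth.}\tag{4}$$

**Long minibatches.** We abandon the job and absorb the two stored epochs. We then absorb the minibatch as in Section 4.1 or 4.2, build a new view, and begin a first epoch with empty tables. This takes $O(\mu+k)=O(\mu)$ expected work and $O(\Delta+\log^*\mu)$ expected depth.

Proof of Theorem 4.1. The two stored epochs lie inside the window because $2\ell\le n$, and they are counted exactly. The rest of the window is a suffix of the summarized stream. By Theorem 3.1, $\lambda H[e]$ is within $6n/k$ of the surrogate count of $e$ in that suffix. Claim 4.3 now gives (3). No step of this argument depends on the random choices. The space, work, and query bounds were established above.

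It remains to bound the depth. In the sparse case $\Delta=D(k)$, so every minibatch has depth $O(\log^*\mu+D(k))$. For large $n$, this case includes all $\varepsilon$ with $1/\varepsilon\le n^{1-\delta}$.

Next, suppose that the parameters are dense and $\mu\le n^{1-\delta}$. Then
$$\mu\le n^{(1-\delta/2)^2}<k^{1-\delta/2}.$$
So the minibatch is short and $\mu\Delta/k=O(1)$. By (4), the depth is $O(D(k))$.

In all remaining cases $1/\varepsilon>n^{1-\delta}$, and the depth is $O(\Delta+\log^*n)=O(\varepsilon^{-\delta})$. □

### 4.4 Infinite Window and Heavy Hitters

**Theorem 4.4** *For every $\varepsilon\in(0,1)$, there is an always-correct algorithm for infinite-window frequency estimation with $O(1/\varepsilon)$ space and $O(1)$ expected query time. A minibatch of any length $\mu$ takes $O(\mu)$ expected work and $O(\log^*\mu+D(1/\varepsilon))$ expected depth.*

Proof. Use the same algorithm without tokens, ranks, or any limit involving $n$. Now `absorb` sets $r_e\leftarrow r_e+Lm_e$ and performs Step 4 of Algorithm 1. This is a $D(k)$-routine, so we may take $\Delta=D(k)$ throughout. The view is a lookup table of the residuals, and $\tilde f_e$ is $r_e$ plus the counts in the two stored epochs.

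After $t$ arrivals, the values $\theta$ sum to at most $t/k$. The errors from Lemma 4.2 also sum to at most $t/k$. Hence $|\tilde f_e-f_e|\le2t/k\le\varepsilon t/2$, and we answer $\max\{0,\tilde f_e-\varepsilon t/2\}$. □

Both theorems apply to heavy hitters with a threshold $\phi>\varepsilon$. Run the algorithm with accuracy $\varepsilon/2$ and report the items with $\hat f_e\ge(\phi-\varepsilon/2)n$, using $t$ in place of $n$ for the infinite window. This includes every item with $f_e\ge\phi n$ and none with $f_e\le(\phi-\varepsilon)n$. Only the $O(k)$ stored items have positive estimates. A report therefore takes $O(1/\varepsilon)$ expected work and $O(D(1/\varepsilon))$ expected depth.

## 5. LOWER BOUND

We prove the lower bound on a stronger machine. Cells have unbounded size, and local computation is free. In a step, each processor reads one cell and may then write one cell. Among concurrent writers, the one with the lowest number wins. Processor 1 starts the other processors and declares the end of the update. Processors are numbered consecutively, and starting one costs a unit of work.

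The stream is binary, and a minibatch arrives with one bit per cell. Only the first $S$ cells survive an update. Queries are answered from these cells with no limit on their cost.

**Theorem 5.1** *Fix $a\ge1$ and $\delta\in(0,1)$. Let $\varepsilon\le1/20$ and $\mu\le n$. Consider an always-correct algorithm for sliding-window frequency estimation that keeps $S\le\mu^{1-\delta}$ cells. Suppose it processes every minibatch of length $\mu$ in expected work at most $a\mu$ and expected depth at most $d^*$. Then*
$$d^*=\Omega\bigl(\log^*\mu+D(\min\{\mu,1/\varepsilon\})\bigr).$$
*The same holds for the infinite window.*

**Corollary 5.2** *Fix $\delta>0$, and let $\varepsilon\le1/20$ and $\varepsilon^{-1-\delta}\le\mu\le n$. Among always-correct algorithms with $O(1/\varepsilon)$ space and $O(\mu)$ expected work, the optimal expected depth is $\Theta(\log^*\mu+D(1/\varepsilon))$. The same holds for the infinite window, with no upper limit on $\mu$.*

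The corollary follows from Theorems 4.1, 4.4, and 5.1, applied with a smaller constant $\delta$, because $1/\varepsilon\le\mu^{1/(1+\delta)}\le n^{1/(1+\delta)}$.

### 5.1 Simulating a Step

A *strategy* reads bits of an input $x\in\{0,1\}^\mu$ adaptively, possibly using its own coins. It *determines* a quantity if, when it stops, the quantity is the same on all inputs consistent with the bits read. If $x$ is uniform, then at any moment the unread bits are uniform and independent, conditioned on everything seen so far.

A *term* is a conjunction of literals on distinct bits. A *decision list of width $w$* is a sequence of terms with at most $w$ literals each, labeled with values, such that every input satisfies some term. Its value is the label of the first satisfied term. The leaves of a decision tree of depth $w$ form such a list.

To *scan* a list, take its first term not contradicted by the bits read so far, and read all the unread bits of that term. Stop if the term is satisfied, and otherwise repeat. Scanning determines the value of the list. We use two facts about it.

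**Fact 1.** On uniform unread bits, a scan reads at most $w2^w$ bits in expectation. Indeed, each trial reads at most $w$ bits and succeeds with conditional probability at least $2^{-w}$.

**Fact 2** (Håstad's switching lemma [Hås86], in the form of [Tha22, Lemma 1]). Let $p<1/9$. Leave each bit unset independently with probability $p$, and fix the others uniformly. Then the decision tree of the scan on the unset bits has depth at least $s$ with probability at most $(9pw)^s$.

The cited lemma concerns the canonical tree of a DNF. That tree is exactly the scan of the DNF's terms, so the labels play no role.

Now consider a deterministic machine with $P$ processors. Call it *$d$-simple* at a given step if, given the bits read so far, each processor state and each cell content is computed by a decision tree of depth at most $d$. Initially it is 1-simple.

Suppose it is $d$-simple and takes one more step. The new state of a processor, including what it writes and where, has a tree of depth at most $2d$. This tree first finds the old state and then the content of the cell being read. Call a leaf at which the processor writes a *request*. There are at most $P4^d$ requests in all.

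The new content of a cell is computed by a decision list of width $2d$. The list consists of the requests to that cell in order of processor number, followed by the leaves of the cell's old tree. A cell without requests keeps its old tree.

### 5.2 Leaving Bits Unread

**Lemma 5.3** *Fix $a'\ge1$ and $\delta\in(0,1)$. There is a constant $\kappa_0$ such that the following holds for all sufficiently large $\mu$. Let a deterministic machine with $P\le a'\mu$ processors run for $R$ steps on $x\in\{0,1\}^\mu$. Let its output be its first $S\le\mu^{1-\delta}$ cells together with the state of processor 1. In each of the following cases, some strategy determines the output and, for uniform $x$, leaves at least $u$ bits unread with probability at least $3/4$.*

*(a) $R\le\frac14\log^*\mu$ and $u=\mu/2$.*

*(b) $\kappa_0\le\kappa\le\mu^{\delta/2}$, $R\le\frac14D(\kappa)$, and $u=\mu/(4\sqrt\kappa)$.*

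Proof. (a) Let $A=\max\{16,\lceil a'\rceil,R\}$. The machine starts $A$-simple. Suppose it is $d$-simple before a step, where $d\ge A$, and put $Q=64A^2d\,16^d$.

The strategy scans the list of every cell that has more than $Q$ requests. There are at most $P4^d/Q$ such cells. By Fact 1, the expected number of bits read is at most
$$\frac{P4^d}{Q}\cdot2d\,4^d\le\frac{\mu}{32A}.$$
The contents of these cells are now determined. Every other cell has a tree of depth at most $2dQ+d$, which reads the bits of all its requests and then follows its old tree. So the machine is $d'$-simple after the step, where
$$d'=3dQ\le192\,d^4\,16^d\le2^{2^d}.$$

After $R$ steps, the parameter $d$ satisfies $\log^*d\le\log^*A+2R\le\log^*\mu-2$ for large $\mu$. Hence $d\le\log\mu$. The strategy finishes by evaluating the $S+1$ output trees, which reads at most $(S+1)\log\mu\le\mu/32$ bits. In total it reads at most $\mu/16$ bits in expectation, and Markov's inequality gives the claim.

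(b) Let $s=\lceil\log\kappa\rceil$ and $p=1/(2304s)$. We keep the machine $s$-simple. After a step, the processor states and the cells with requests are described by at most $2P4^s$ lists of width $2s$.

The strategy now *spares* each of the $\mu$ bits independently with probability $p$, and reads every unread bit that is not spared. Call a list *deep* if its scan on the remaining bits has depth at least $s$. By Fact 2, a given list is deep with probability at most $(18ps)^s=128^{-s}$. The strategy scans every deep list, after which the machine is $s$-simple again. By Fact 1, the expected number of bits read by these scans is at most
$$2P4^s\cdot128^{-s}\cdot2s\,4^s=4Ps\,8^{-s}\le4a'\mu/\kappa^2.$$

After $R\le s$ steps, the strategy evaluates the output trees. This reads at most $(S+1)s\le2s\mu/\kappa^2$ bits. The scans and the final evaluation thus read at most $(4a'+2)s\mu/\kappa^2\le\mu/\kappa$ bits in expectation, if $\kappa_0$ is large. With probability at least $7/8$, they read at most $8\mu/\kappa$ bits.

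The number of bits spared in all $R$ rounds is binomial with mean $\mu p^R$. For large $\kappa$ we have $p\ge(\log\kappa)^{-2}$, so this mean is at least $\mu/\sqrt\kappa\ge32$. By Chebyshev's inequality, with probability at least $7/8$, at least $\mu/(2\sqrt\kappa)$ bits are spared in all rounds. When both events occur, the number of unread bits is at least
$$\frac{\mu}{2\sqrt\kappa}-\frac{8\mu}{\kappa}\ge\frac{\mu}{4\sqrt\kappa},$$
provided $\kappa_0>1024$. □

### 5.3 Accumulating the Error

Proof of Theorem 5.1. We may assume that $\mu$ is large and $d^*\ge1$. Cut off an update as soon as it would start more than $4a\mu$ processors or take more than $4d^*$ steps. Call the update *complete* if it ends without being cut off. By Markov's inequality, each update is complete with probability at least $1/2$.

Fix the retained cells and the coins of an update. The cut-off update is then a deterministic machine with $O(\mu)$ processors and $R=O(d^*)$ steps, in which processors not yet started poll a cell for their start signal. The final state of processor 1 tells whether the update is complete.

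Let $\kappa=\min\{1/\varepsilon,\mu^{\delta/2}\}$. Suppose, for a contradiction, that one of the two cases of Lemma 5.3 applies. In either case $u>8\varepsilon\mu$. In case (a) this holds because $\varepsilon\le1/20$. In case (b) it holds because $\varepsilon\le1/\kappa$ and $\kappa>1024$.

Feed the algorithm $q=\lfloor n/\mu\rfloor\ge n/(2\mu)$ minibatches of independent uniform bits. All of them lie in the final window. For the $j$-th update, apply the strategy of Lemma 5.3 to the machine given by the retained cells and that update's coins. Both are independent of the $j$-th minibatch. Let $U_j$ be the set of unread positions if the update is complete, and let $U_j=\emptyset$ otherwise.

With probability at least $1/2+3/4-1=1/4$, we have $|U_j|\ge u$. Hence there is a choice of the stream and of all coins for which every update terminates and
$$\sum_j|U_j|\ge\frac{qu}{4}\ge\frac{nu}{8\mu}>\varepsilon n.$$

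Form two streams from this one, by setting all positions in the sets $U_j$ to 0 in the first and to 1 in the second. Run the algorithm on both with the chosen coins. By induction on $j$, the retained cells after update $j$ are the same as in the original run. If the update was incomplete, its minibatch is unchanged. If it was complete, only unread bits have changed, and the strategy determined both its completeness and its retained cells.

The algorithm therefore gives the same estimate $\hat f_1$ on the two streams. Their true values of $f_1$ differ by more than $\varepsilon n$, so one of the answers is wrong. For the infinite window, the same argument applies with $q=1$ and $n=\mu$.

Thus neither case of Lemma 5.3 applies. This means that $R>\frac14\log^*\mu$, and that either $\kappa<\kappa_0$ or $R>\frac14D(\kappa)$. Since $D(\kappa)=\Theta(D(\min\{\mu,1/\varepsilon\}))$ and $R=O(d^*)$, the theorem follows. □

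## 6. CONCLUSION

Frequency estimates can be maintained in $O(1/\varepsilon)$ space with linear expected work on every minibatch and no probability of error. For $\varepsilon\le1/20$ and $\varepsilon^{-1-\delta}\le\mu\le n$, the optimal depth under these constraints is $\Theta(\log^*\mu+\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

Two ranges are not settled. When both $\mu$ and $1/\varepsilon$ are $n^{1-o(1)}$, our sliding-window depth is only $O(\varepsilon^{-\delta})$. Computing rough ranks there comes close to stable integer sorting, for which we know no algorithm with linear work and polylogarithmic depth. For minibatches of length at most $\varepsilon^{-1-o(1)}$, our upper bounds hold, but we do not prove that the depth is optimal.
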